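# Sharp VC-Dimension Bounds for the Localization of Semi-Algebraic Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many points can be shattered by moving a single object? Ben-David and Lindenbaum showed that the affine images of a subset of $\mathbb R^n$ defined by $k$ polynomial inequalities of degree $m$ have VC-dimension $O(n^2\log nkm)$. We show that the worst case is
$$d\,\bigl(\log_2 km+\log_2\log_2 4km+O(1)\bigr),$$
where $d=n^2+n$, except that $d=k(n+1)$ when $m=1$ and $k<n$. The $O(1)$ term is bounded above and below by absolute constants, for all $n$, $k$ and $m$. The same formula, with the appropriate $d$, holds for translations, Euclidean transformations and similarities. The lower bound combines single-track codes with a covering of the Boolean cube by sums of chains. We also show that for convex polyhedra in a fixed dimension $n\ge3$, under translations or affine maps, the coefficient of $\log_2k$ is half the dimension of the group, rounded down.

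**Keywords:** Vapnik-Chervonenkis dimension, localization, semi-algebraic sets, single-track codes, convex polyhedra

## 1. Introduction

A learner who knows the shape of an object but not its position has to choose among the images of that object under a group of transformations. The number of labeled examples this takes is governed by the VC-dimension of the class of images. We ask how large this dimension can be, given the algebraic complexity of the object.

Ben-David and Lindenbaum (1998) proved the bound $O(n^2\log nkm)$ for affine images of an object in $\mathbb R^n$ described by $k$ polynomials of degree $m$. In the plane they bounded the coefficient of $\log km$ by $2,4,5$ and $6$ for translations, Euclidean transformations, similarities and affine maps. They conjectured that logarithmic growth is the true behavior. The theorem of Goldberg and Jerrum (1995), based on Warren (1968), gives $2p\log(8ekm)$ for $p$ real parameters, and so removes $n$ from the logarithm. Barone and Basu (2012) give the corresponding count of sign patterns when the parameters lie on a variety.

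Lower bounds are harder to come by. In a general parameterized class one may design the dependence on the parameters, whereas here the group dictates it. Naszódi and Taschuk (2010) showed that translates of a convex body in $\mathbb R^3$ can shatter arbitrarily large sets. The work of Csikós, Mustafa and Kupavskii (2019) on intersections of half-spaces yields the order $n^2\log n$ for simplices, which are the affine images of one object. Kalmanovich and Kontorovich (2026) obtain this with the constant $1/56$, and also construct polytopes with few vertices whose translates shatter many points. These results concern special cases and leave constant factors open.

We determine the worst-case VC-dimension up to a bounded additive error per parameter, for all $n,k,m$ and all four groups (Theorem 3). Each effective parameter contributes
$$\log km+\log\log 4km+O(1).$$
The upper half of this estimate follows routinely from the sign-pattern bounds just mentioned. Our contribution is the lower half, which matches both terms uniformly in the dimension. In the plane, the exact coefficients are $2,3,4$ and $6$.

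Section 2 contains the combinatorial construction. Section 3 transfers it to groups of transformations and proves the main theorem. Section 4 treats convex polyhedra, and Section 5 draws the consequences for localization.

## 2. The VC-dimension of translated parity sets

Logarithms are to base 2, and $[r]=\{1,\dots,r\}$. Constants in $O(\cdot)$ and $\Theta(\cdot)$ are absolute unless a subscript says otherwise. Put
$$\lambda(x)=\log x+\log\log 4x\qquad(x\ge1).$$
This function is increasing and $\lambda(1)=1$. Since $\log 4cx\le c\log 4x$ for $c,x\ge1$,
$$\lambda(cx)\le\lambda(x)+2\log c.\tag{1}$$

**Definition 1 (Objects and images).**

- An object of *degree* $(k,m)$ in $\mathbb R^n$ is a Boolean combination of at most $k$ sets $\{f>0\}$, where each $f$ is a real polynomial of degree at most $m$.[1]
- For a group $G$ of affine maps, $C_G(V)=\{H(V):H\in G\}$.
- A class *shatters* a set $S$ if its members cut out every subset of $S$. Its *VC-dimension* is the supremum of the sizes of shattered sets.
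- $D_G(n,k,m)$ is the largest VC-dimension of $C_G(V)$ over all $V\subseteq\mathbb R^n$ of degree $(k,m)$.

Our objects are built from step functions of one variable.

**Definition 2 (Tracks).**

- A *track* is a function $\varphi:\mathbb R\to\mathbb F_2$ of the form $\varphi(x)=|\{a\in A:x>a\}|\bmod2$, with $A$ finite. The members of $A$ are its *jumps*.
- Let $\Omega$ be a finite set, whose members we call *heads*. A set $W\subseteq\mathbb F_2^\Omega$ is *readable* from $\varphi$ if there are real offsets $(X_\omega)_{\omega\in\Omega}$ such that every member of $W$ equals $(\varphi(X_\omega+t))_\omega$ for some $t$ at which no $X_\omega+t$ is a jump.
- $N(\varphi,r)$ is the largest $|\Omega|$ for which $\mathbb F_2^\Omega=W_1+\dots+W_r$ with every $W_i$ readable from $\varphi$. Different summands may use different offsets.

Regard the $r$ offsets of a head as a point of $\mathbb R^r$. Then translates of the *parity set* $\{x:\varphi(x_1)+\dots+\varphi(x_r)=1\}$ shatter $N(\varphi,r)$ points. We first treat one jump and many summands, then one summand and many jumps, and then combine the two.

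### 2.1. Covering the cube by sums of chains

A *chain* is a subset of $\mathbb F_2^\Omega=\{0,1\}^\Omega$ that is totally ordered coordinatewise. For every chain there are *thresholds* $\tau_\omega\in(0,1)$ such that each member has the form $(\mathbf 1[y>\tau_\omega])_\omega$, for some $y\in(0,1)$ different from all the thresholds. In particular, chains are readable from a track with one jump.

Let $\mu$ be the uniform measure on $\mathbb F_2^N$. We use the following consequence of hypercontractivity.

**Theorem 1 (Small-set expansion; see O'Donnell, 2014, Section 9.5).** *Let $S\subseteq\mathbb F_2^N$ and $0\le\varepsilon\le1/2$. Let $x$ be uniform, and let $z$ be independent of $x$, with independent coordinates equal to $1$ with probability $\varepsilon$. Then $\Pr(x\in S,\ x+z\in S)\le\mu(S)^{1/(1-\varepsilon)}$.*

**Claim 1.** *If $\mu(S)=2^{-u}$ with $u>0$, then some chain $C$ satisfies $\mu(S+C)\ge(u/8)\,\mu(S)$.*

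**Proof:** Put $\alpha=2^{-u}$ and $M=\lfloor N/2\rfloor+1$. Draw $\tau_1,\dots,\tau_N$ independently and uniformly from $(0,1)$. Let $C$ consist of the vectors $c_i=(\mathbf 1[\tau_\omega\le i/N])_\omega$ for $0\le i<M$.

The coordinates of $c_i+c_j$ are independent, and each equals $1$ with probability $\varepsilon=|i-j|/N\le1/2$. Apply Theorem 1 and use $1/(1-\varepsilon)\ge1+\varepsilon$ and $u\le N$:
$$\mathbb E\sum_{i,j}\mu\bigl((S+c_i)\cap(S+c_j)\bigr)\le\alpha\sum_{i,j}2^{-u|i-j|/N}\le M\alpha\Bigl(1+\frac2{2^{u/N}-1}\Bigr)\le\frac{4M\alpha N}u.$$
Fix an outcome for which the sum is at most this bound. The Cauchy–Schwarz inequality, applied to $\sum_i\mathbf 1_{S+c_i}$, gives
$$\mu(S+C)\ge\frac{(M\alpha)^2}{4M\alpha N/u}\ge\frac{\alpha u}8.\qquad\square$$

**Lemma 1.** *There is an absolute constant $c_0\ge1$ such that, for every $r\ge1$, the space $\mathbb F_2^{f(r)}$ is a sum of $r$ chains, where*
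$$f(r)=\max\{0,\lfloor r(\lambda(r)-c_0)\rfloor\}.$$

**Proof:** We count the chains needed to cover $\mathbb F_2^N$ for large $N$. Start from $S=\{0\}$ and write $\mu(S)=2^{-u}$. While $u\ge16$, add to $S$ a chain given by Claim 1. This lowers $u$ by at least $\log(u/8)\ge1$.

Let $j\ge0$ satisfy $2^{-j}N\ge16\sqrt N$. A step that starts with $u\in(2^{-j-1}N,\,2^{-j}N]$ lowers $u$ by at least $\log N-j-4\ge\frac12\log N$. The number of such steps is therefore at most
$$1+2^{-j-1}N\Bigl(\frac1{\log N}+\frac{2(j+4)}{\log^2N}\Bigr).$$
The sum over these $j$ is $N/\log N+O(N/\log^2N)$. At most $16\sqrt N$ further steps bring $u$ below $16$.

We finish with the greedy argument used for covering codes (Cohen et al., 1997). If the complement $U$ of $S$ has measure $\eta$, then the average of $\mu(U\cap(U+v))$ over $v$ is $\eta^2$. Adding a suitable chain $\{0,v\}$ thus leaves a complement of measure at most $\eta^2$. Starting from $\eta\le1-2^{-16}$, after $16+\lceil\log N\rceil$ such steps the complement has measure below $2^{-N}$, so it is empty.

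Hence, for an absolute $c>0$ and all large $N$, at most $N/(\log N-c)$ chains suffice. For large $r$, take $N=\lfloor r(\lambda(r)-c-2)\rfloor$. Then $N\ge\frac14r\log4r$, so $\log N\ge\lambda(r)-2$, and at most $r$ chains suffice. We may pad the sum with copies of $\{0\}$, and pass to any smaller $N$ by deleting coordinates. Finally, choose $c_0\ge c+2$ so large that $f(r)=0$ for the finitely many remaining $r$. $\square$

### 2.2. Reading many bits from one track

The next lemma is a relaxed form of the necklace construction of single-track Gray codes (Hiltgen, Paterson & Brandestini, 1996; Etzion & Paterson, 1996). Since we allow a word to be read more than once, a spanning tree is enough.

**Lemma 2.** *For every $g\ge1$ there are an integer $L$ with $2\le L\le4\cdot2^g/g$ and a function $\theta:\mathbb Z\to\mathbb F_2$ of period $gL$ with the following properties. It changes value $L$ times per period, and $(\theta(u+iL))_{0\le i<g}$ takes every value in $\mathbb F_2^g$ as $u$ runs over a period.*

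**Proof:** Let $\nu\ge2$ be the number of orbits of $\mathbb F_2^g$ under cyclic shifts. By Burnside's lemma,
$$\nu\le\frac{2^g+(g-1)2^{g/2}}g\le\frac{2\cdot2^g}g.$$
Take a maximal set $U\ni0$ that is connected in the cube graph and meets each orbit at most once. By maximality, the orbit of every neighbor of $U$ meets $U$. The union of the orbits meeting $U$ is thus closed under taking neighbors, so it is the whole cube, and $|U|=\nu$.

Walk around a spanning tree of $U$. This gives a closed walk $v_0,\dots,v_L$ that visits all of $U$, with $v_0=v_L=0$ and $L=2(\nu-1)$. Define
$$\theta(u+iL)=(v_u)_{i\bmod g}\qquad(0\le u\le L,\ i\in\mathbb Z).$$
The definition is consistent because $v_0=v_L=0$. Each step of the walk accounts for one change per period. The words read at $u,u+L,\dots,u+(g-1)L$ are the cyclic shifts of $v_u$. $\square$

### 2.3. Combining the two constructions

Suppose that each of $r$ summands has its own heads, on a track with $s$ jumps. Lemma 2 then gives about $r\lambda(s)$ heads. The parity set, however, uses $rs$ inequalities, so we need $r\lambda(rs)$.

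To recover the difference we split each translation parameter into an integer part and a fractional part. The integer parts set most of the heads directly. The fractional parts move along the chains of Lemma 1 and set the parities of certain teams of heads.

**Lemma 3.** *For all integers $R,s\ge1$ there is a track $\varphi$ with at most $s$ jumps such that*
$$N(\varphi,r)\ge r\lambda(Rs)-O(R)\qquad\text{for every }1\le r\le R.$$

**Proof:** By (1) and $r\log(R/r)\le R$,
$$r\lambda(r)\ge r\lambda(R)-2R.\tag{2}$$
If $s<64$, a track with one jump works, by Lemma 1, (1) and (2). Assume $s\ge64$ and put
$$q=\lceil3\lambda(R)\rceil,\quad b_0=\lfloor\log s\rfloor-5,\quad g=\Bigl\lceil\frac{b_0}{q+1}\Bigr\rceil,\quad b=b_0+\lfloor\log g\rfloor,\quad a=b-g.$$
From $(q+1)(g-1)\le b_0-1$ we get $a\ge q(g-1)$. Also,
$$\log4Rs\le\log4R+g(q+1)+6=O(g\log4R),$$
and therefore
$$\lambda(Rs)\le\lambda(R)+b+O(1).\tag{3}$$

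*The track.* Take $L$ and $\theta$ from Lemma 2, and let $M=gL2^a$. For $0\le u<M$, let $\beta_1(u),\dots,\beta_a(u)$ be the binary digits of $\lfloor u/(gL)\rfloor$. Split the first $q(g-1)$ digits into $q$ *blocks* of size $g-1$. When $g=1$ there are $q$ empty blocks, each with sum zero. Consider the following pieces:

1. $\theta(\lfloor x/2\rfloor)$ on $(0,\,2M+2gL)$;
2. each $\beta_j(\lfloor x/2\rfloor)$ on $(0,2M)$;
3. if $g\ge2$, for each block the sum of its functions $\beta_j(\lfloor x/2\rfloor)$, on $(0,2M)$;
4. $\lfloor x/g\rfloor\bmod2$ on $(0,\,2M+g)$.

Translate the pieces onto well separated intervals. Let $\varphi$ vanish elsewhere, and make it left-continuous.

The four kinds of pieces have at most $2L2^a$, $2\cdot2^a$, $2\cdot2^a$ and $2L2^a$ interior jumps in total, respectively. There are at most $2a+2\le2\cdot2^a$ pieces, and each has at most two more jumps at its ends. The number of jumps is thus at most
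$$(4L+8)2^a\le8L2^a\le32\cdot2^b/g\le s.$$
The track does not depend on $r$.

*What a head can read.* We use only times $t=2u+y$, with $u\in\{0,\dots,M-1\}$ and $0<y<1$. By the choice of its offset, a head can be made to read any one of the following: $\theta(u+iL)$ for some $0\le i<g$, a digit $\beta_j(u)$, the sum of a block, or the constant $0$. The $b$ bits
$$\theta(u),\ \theta(u+L),\ \dots,\ \theta(u+(g-1)L),\ \beta_1(u),\ \dots,\ \beta_a(u)\tag{4}$$
take all $2^b$ values as $u$ varies. Indeed, the first $g$ depend only on $u\bmod gL$, and the others only on $\lfloor u/(gL)\rfloor$.

Given $\tau\in(0,1)$, we can also put $g$ heads on the fourth piece, at the positions $t-\tau+j$ for $j\in[g]$. For $y\ne\tau$ they avoid the jumps. By Hermite's identity their readings add up to
$$\sum_{j=1}^g\Bigl\lfloor\frac{t-\tau+j}g\Bigr\rfloor=\lfloor t-\tau+1\rfloor\equiv\mathbf 1[y>\tau]\pmod2.\tag{5}$$
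This sum does not depend on $u$.

*The heads.* Fix $r\le R$. Divide the $r$ summands into levels. Level $\ell\ge1$ has $r_\ell=\lfloor r/2^\ell\rfloor$ summands, and level $0$ has the rest. Every summand *owns* $b$ *ordinary* heads, indexed by the entries of (4). These include $q$ blocks of $g-1$ heads.

For each $\ell\ge1$ with $r_\ell\ge2$ we have
$$f(r_\ell)\le r_\ell\lambda(R)\le3r_{\ell+1}\lambda(R)\le qr_{\ell+1}.$$
So we can select $f(r_\ell)$ of the blocks owned by summands of level $\ell+1$. To each selected block add a new *check* head with the same owner. We call the resulting $g$ heads a *team*, and write $\Gamma_\ell$ for the set of these teams. For all other $\ell$, let $\Gamma_\ell=\emptyset$.

By Lemma 1, the summands $i$ of level $\ell$ can be assigned chains whose sum is $\mathbb F_2^{\Gamma_\ell}$. Let $\tau_{i\gamma}$, for $\gamma\in\Gamma_\ell$, be the thresholds of the chain of $i$.

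Let $\Omega$ be the set of all ordinary and check heads. For a summand $i$ of level $\ell$, with time $2u_i+y_i$, choose the offsets as follows:

- its own ordinary heads read (4);
- each of its own check heads reads the sum of the corresponding block;
- each team $\gamma\in\Gamma_\ell$ is placed as in (5), with $\tau=\tau_{i\gamma}$;
- all other heads read $0$.

*Every word is obtained.* Let $w\in\mathbb F_2^\Omega$. The owner of a team contributes an even number of ones to that team. By (5), the parity of the total reading on a team $\gamma\in\Gamma_\ell$ is therefore
$$\sum_{i\text{ of level }\ell}\mathbf 1[y_i>\tau_{i\gamma}],$$
whatever the values of the $u_i$. Choose the $y_i$, avoiding the thresholds, so that every team has the parity that it has in $w$.

Now choose the $u_i$ in increasing order of level. Apart from $i$ itself, only summands of the preceding level contribute to the heads owned by $i$, and their times have been fixed. Since (4) takes all values, some $u_i$ makes the total reading agree with $w$ on the ordinary heads of $i$. At the end, all ordinary heads and all team parities agree with $w$. Hence so do the check heads.

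*The count.* Recalling that $f(1)=0$, we have $|\Omega|=rb+\sum_\ell f(r_\ell)$, where the sum is over $\ell\ge1$ with $r_\ell\ge1$. For these $\ell$ we have $r_\ell\ge r/2^{\ell+1}$, so $\lambda(r_\ell)\ge\lambda(r)-2(\ell+1)$. Moreover, $\sum_\ell r_\ell\ge r-\log2r$. Thus
$$\sum_\ell f(r_\ell)\ge(r-\log2r)\lambda(r)-\sum_{\ell\ge1}\frac r{2^\ell}(2\ell+3+c_0)\ge r\lambda(r)-O(r).$$
With (2) and (3), this gives $|\Omega|\ge r\lambda(Rs)-O(R)$. $\square$

## 3. The VC-dimension of classes of images

Let $\mathcal T,\mathcal E,\mathcal S,\mathcal A$ be the groups of translations, Euclidean transformations, similarities and invertible affine maps of $\mathbb R^n$. A group is closed under inversion, so we may move the sample instead of the object. From now on, $H\in G$ labels a point $x$ positive when $H(x)\in V$.

An object defined by $k<n$ linear inequalities is a cylinder, and some parameters have no effect on it. The following definition allows for this.

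**Definition 3.** Let $h=\min(k,n)$ if $m=1$, and $h=n$ if $m\ge2$. The *number of effective parameters* is
$$d_{\mathcal T}=h,\qquad d_{\mathcal E}=\frac{h(2n+1-h)}2,\qquad d_{\mathcal S}=d_{\mathcal E}+1,\qquad d_{\mathcal A}=h(n+1).$$
When $h=n$, we have $d_G=\dim G$.

### 3.1. Counting sign patterns in the parameter space

**Theorem 2 (Barone & Basu, 2012).** *Let $Z\subseteq\mathbb R^q$ be a real variety of dimension at most $d\le q$, defined by polynomials of degree at most $\Delta$. The number of sign vectors attained on $Z$ by $\ell$ polynomials of degree at most $m$ is at most*
$$\sum_{j=0}^d4^j\binom{\ell+1}j\left[\binom{q+1}{q-d+j+1}(2\Delta)^{q-d}m^j\max(2\Delta,m)^{d-j}+2(q-j+1)\right].$$

For $\ell\ge d\ge1$ we have $\sum_{j\le d}\binom{\ell+1}j\le(2e\ell/d)^d$. The bound is then at most $(c\Delta)^q(\ell m/d)^d$, for an absolute constant $c\ge2$.

**Lemma 4.** *Let a class be parameterized by such a variety $Z$, with $d\ge1$. Suppose that the label of each point is determined by the signs of $k$ polynomials of degree at most $m$ in the parameter. Then the VC-dimension of the class is at most $d\lambda(km)+O(q\log2\Delta)$.*

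**Proof:** Suppose that $N\ge d$ points are shattered, and put $x=N/d$. Theorem 2, with $\ell=kN$, gives $2^x\le Kx$, where $K=(c\Delta)^{q/d}km$. Since $x\le2\cdot2^{x/2}$, it follows that $x\le2\log2K$. Substituting this back gives $x\le\lambda(K)+1$. Now apply (1). $\square$

### 3.2. From parity sets to groups of transformations

Let $G$ be a closed subgroup of $\mathcal A$. Its Lie algebra $\mathfrak g$ is a space of affine vector fields $\xi(x)=Bx+c$. For fixed $\xi\in\mathfrak g$, the map $\exp(\delta\xi)\in G$ sends $x$ to $x+\delta\xi(x)+o(\delta)$ as $\delta\to0$, uniformly on bounded sets.

In our four groups the vector $c$ is arbitrary. The matrix $B$ is zero for $\mathcal T$, skew-symmetric for $\mathcal E$, skew-symmetric plus scalar for $\mathcal S$, and arbitrary for $\mathcal A$.

**Definition 4.** A *frame* for $G$ consists of polynomials $F_1,\dots,F_R$ and points $z_1,\dots,z_J$ with the following property. Writing $I_j=\{i:F_i(z_j)=0\}$, the functionals
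$$\xi\mapsto\nabla F_i(z_j)\cdot\xi(z_j)\qquad(j\in[J],\ i\in I_j)$$
are linearly independent on $\mathfrak g$. Their number $\rho=\sum_j|I_j|$ is the *rank* of the frame.

A small motion acts on a small cluster of points almost as a translation. A frame lets us translate several clusters independently, while they share the same defining inequalities.

**Lemma 5.** *Suppose that $G$ has a frame of rank $\rho$, with $J$ points and $R$ polynomials of degree at most $\kappa\in\{1,2\}$. If $k\lfloor m/\kappa\rfloor\ge R$, then*
$$D_G(n,k,m)\ge\rho\lambda(km)-O(RJ)\qquad\text{and}\qquad D_G(n,k,m)\ge\rho.$$

**Proof:** Discard the points with $I_j=\emptyset$. Let $s=\lfloor k\lfloor m/\kappa\rfloor/R\rfloor\ge1$, so that $Rs\ge km/6$. Let $\varphi$ be any track with at most $s$ jumps. We show that
$$D_G(n,k,m)\ge\sum_jN(\varphi,|I_j|).\tag{6}$$

For $\delta>0$, consider the polynomials $\delta a-F_i$, where $a$ is a jump and $i\in[R]$. There are at most $Rs$ of them. Distribute them into at most $k$ products, each with at most $\lfloor m/\kappa\rfloor$ factors. Let $V_\delta$ be the set on which an odd number of the products are negative. It has degree $(k,m)$, and away from the zeros of the factors its indicator is
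$$\sum_{i=1}^R\varphi(F_i(x)/\delta)\in\mathbb F_2.$$

For each $j$, take a set of heads $\Omega_j$ and offsets $X_{i\omega}$, with $i\in I_j$ and $\omega\in\Omega_j$, that attain $N(\varphi,|I_j|)$. The frame condition implies that the gradients $\nabla F_i(z_j)$, $i\in I_j$, are independent. So there are vectors $y_\omega$ with $\nabla F_i(z_j)\cdot y_\omega=X_{i\omega}$ for all $i\in I_j$. Our sample points are
$$x_\omega=z_j+\delta y_\omega\qquad(\omega\in\Omega_j).$$
Let $\chi_j=\sum_{i\notin I_j}\varphi(\pm\infty)$, where the sign in the $i$th term is that of $F_i(z_j)$.

Given a labeling $w$ of all the heads, choose times $t_{ij}$, avoiding the jumps, such that
$$\sum_{i\in I_j}\varphi(X_{i\omega}+t_{ij})=w_\omega+\chi_j\qquad(\omega\in\Omega_j).$$
By the frame condition, some $\xi\in\mathfrak g$ satisfies $\nabla F_i(z_j)\cdot\xi(z_j)=t_{ij}$ for all $j$ and all $i\in I_j$. Let $H=\exp(\delta\xi)$.

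As $\delta\to0$, the quotient $F_i(H(x_\omega))/\delta$ tends to $X_{i\omega}+t_{ij}$ if $i\in I_j$. Otherwise it tends to $\pm\infty$, with the sign of $F_i(z_j)$. Hence $H$ realizes $w$ for all sufficiently small $\delta$. There are finitely many labelings, so one $\delta$ serves for all of them. In particular, the sample points are then distinct. This proves (6).

The first bound follows by taking the track of Lemma 3 and using (1). For the second, take a track with one jump. It has $N(\varphi,r)\ge r$, because $\mathbb F_2^r$ is the sum of the chains $\{0,e_i\}$. $\square$

### 3.3. The worst case for each group

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n,k,m\ge1$ and every $G\in\{\mathcal T,\mathcal E,\mathcal S,\mathcal A\}$,*
$$\Bigl|\,D_G(n,k,m)-d_G\,\bigl(\log km+\log\log4km\bigr)\Bigr|\le C\,d_G.\tag{7}$$
*Moreover, $D_G(n,k,m)\ge d_G/2$. Consequently $D_G(n,k,m)=\Theta(d_G\log2km)$ throughout.*

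**Proof:** Write $d=d_G$.

*The upper bound.* The polynomials defining $V$ can be written as polynomials of the same degrees in $Px$, where $P$ is an $h\times n$ matrix with orthonormal rows. If $h=n$, take $P=I$. Otherwise, let the row space of $P$ contain the $k$ normal vectors.

For $H(x)=Ax+b$, the label of $x$ is then determined by the signs of $k$ polynomials of degree at most $m$ in $(U,v)=(PA,Pb)$. For $\mathcal T$ only $v\in\mathbb R^h$ varies. For $\mathcal E$ the pair lies on the variety $UU^{\top}=I$. For $\mathcal S$ it lies on the variety where $UU^{\top}$ is scalar, and for $\mathcal A$ we impose no condition.

Each of these varieties has dimension $d$, is defined by equations of degree at most 2, and lies in a space of dimension at most $2d$. Lemma 4 gives $D_G\le d\lambda(km)+O(d)$.

*The lower bound for $m\ge2$.* Let $\Lambda=\operatorname{diag}(2,\dots,n+1)$, and put
$$F_1=x^{\top}x-1,\qquad F_2=x^{\top}\Lambda x-1.$$

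**Claim 2.** *For every closed subgroup $G$ of $\mathcal A$, the polynomials $F_1,F_2$ and a suitable set of $\dim G$ points form a frame of rank $\dim G$.*

**Proof (of the claim):** Let $\xi(x)=Bx+c$, and suppose that $\nabla F_2\cdot\xi$ vanishes on $\{F_2=0\}$. Comparing $x$ with $-x$ shows that $c=0$ and that $\Lambda B$ is skew-symmetric. The same condition for $F_1$ makes $B$ skew-symmetric. Together they give $(i-l)B_{il}=0$ and $B_{ii}=0$, so $\xi=0$.

The functionals $\xi\mapsto\nabla F_i(z)\cdot\xi(z)$ with $F_i(z)=0$ therefore span $\mathfrak g^*$. Choose a basis among them. The two zero sets are disjoint, so each chosen point carries exactly one functional. $\square$

If $k\lfloor m/2\rfloor\ge2$, Lemma 5 with $R=2$ and $J=\rho=d$ gives both lower bounds.

Otherwise $k=1$ and $m\le3$. Then $\lambda(km)=O(1)$, and only $D_G\ge d/2$ needs proof. Use $F_2$ alone. Its functionals all vanish on $\xi$ only if $c=0$ and $\Lambda B$ is skew-symmetric. For $\mathcal A$ this leaves a frame of rank $n(n+3)/2\ge d/2$. For the other three groups, the zero diagonal of $\Lambda B$ forces $B$ to be skew-symmetric, hence zero, and we get rank $d$. Lemma 5 applies with $R=1$.

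*The lower bound for $m=1$.* We give frames of degree one with $R\le k$.

- **Translations.** Take $F_i=x_i$ for $i\le h$, and the single point $0$. The rank is $d$.

- **Euclidean transformations.** Take the same $F_i$, and $z_j=e_{j+1}+\dots+e_n$ for $j\in[n]$, so that $z_n=0$. The functionals are $c_i+\sum_{l>j}B_{il}$, for $i\le h$ and $i\le j\le n$. For each $i$ they form a triangular system in the free coordinates $c_i,B_{i,i+1},\dots,B_{in}$. The rank is $\sum_{i\le h}(n+1-i)=d$.

- **Similarities.** If $k\le n$, use the Euclidean frame, which has rank $d-1$. If $k>n$, add $F_{n+1}=x_1-1$ and the point $(1,\dots,1)$. This adds exactly one functional. It equals $1$ on the field $\xi(x)=x$, on which all the earlier functionals vanish. The rank is $d$.

- **Affine maps.** Let $z_1,\dots,z_{n+1}$ be the vertices of a simplex, and take its first $R=\min(k,n+1)$ barycentric coordinates as the $F_i$. The vectors $\xi(z_j)$ can be prescribed arbitrarily, and any $n$ or fewer of the gradients are independent. So this is a frame of rank $Rn$. The rank is $d$ if $k>n$, and $d-k$ if $k\le n$.

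In every case $RJ=O(d)$ and $\rho\ge d/2$. When $\rho<d$, we have $k\le n$, $d-\rho\le k$ and $d\ge kn/2$. Since $\lambda(k)\le2k$, this gives $(d-\rho)\lambda(k)=O(d)$. Lemma 5 now yields both lower bounds.

For the last assertion, use (7) when $\lambda(km)\ge2C$. Otherwise use $D_G\ge d/2$ for the lower estimate. $\square$

For a fixed group the error in (7) is a constant, and the argument is not confined to these four groups.

**Corollary 1.** *If $G$ is a real algebraic subgroup of $\mathcal A$ of dimension $p\ge1$, then*
$$D_G(n,k,m)=p\log km+p\log\log4km+O_G(1).$$
*In the plane, $p=2,3,4,6$ for $\mathcal T,\mathcal E,\mathcal S,\mathcal A$ respectively.*

**Proof:** For the upper bound, apply Lemma 4 to the Zariski closure of $G$ in $\mathbb R^{n^2+n}$, which has dimension $p$.

For the lower bound we may assume that $km$ is large in terms of $p$. If $m\ge2$, use Claim 2 and Lemma 5. If $m=1$, choose a basis of $\mathfrak g^*$ of the form $\xi\mapsto v_j\cdot\xi(z_j)$, $j\in[p]$. Perturb the points slightly so that $v_i\cdot(z_j-z_i)\ne0$ for $i\ne j$. The polynomials $F_i=v_i\cdot(x-z_i)$ then give a frame with $R=J=\rho=p$, and Lemma 5 applies. $\square$

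## 4. The VC-dimension of images of convex objects

Parity sets are far from convex. Ben-David and Lindenbaum point out that convexity can matter: translates of a convex polygon have VC-dimension at most three, however many sides it has (Pach & Woeginger, 1990). We now determine the effect of convexity on the leading term when $n\ge3$.

In this section $G$ is $\mathcal T$ or $\mathcal A$, $p=\dim G$, and $P=\lfloor p/2\rfloor$. The upper bound rests on the following result.

**Theorem 4 (Aronov et al., 2025).** *The subdivision of $\mathbb R^p$ induced by $N$ convex polyhedra with $\ell$ facets in total has complexity $O_p(N^{\lceil p/2\rceil}\ell^{\lfloor p/2\rfloor})$.*

For the lower bound we store a table of labels on a paraboloid. This idea is due to Naszódi and Taschuk (2010), and a related lifted grid appears in Kalmanovich and Kontorovich (2026). Our task is to operate $P$ such tables on one polyhedron, spending only two parameters on each.

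**Claim 3.** *For $n\ge3$ there are $z_j,\nu_j,\tau_j\in\mathbb R^n$, $j\in[P]$, such that*

1. *the $2P$ functionals $\nu_j\cdot\xi(z_j)$ and $\tau_j\cdot\xi(z_j)$ are independent on $\mathfrak g$;*
2. *$\nu_j\cdot(z_i-z_j)>0$ whenever $i\ne j$.*

**Proof:** The second condition defines an open set of configurations. This set is nonempty, since we may take distinct unit vectors $z_j$ and $\nu_j=-z_j$. The first condition fails on an algebraic set. It is therefore enough to satisfy the first condition by itself.

For $\mathcal T$, take $(\nu_j,\tau_j)=(e_{2j-1},e_{2j})$.

For $\mathcal A$, fix $n+1$ affinely independent points. If $n$ is even, pair up the coordinate vectors at each point. If $n$ is odd, pair up $e_4,\dots,e_n$ at each point. Then pair up the points, and for each pair $z,z'$ add the three triples
$$(z;\,e_1,e_2),\qquad(z';\,e_2,e_3),\qquad\bigl(\tfrac12(z+z');\,e_1,e_3\bigr).$$
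In both cases there are $p$ functionals. A field annihilated by all of them vanishes at the $n+1$ points, so it is zero. $\square$

**Theorem 5.** *Let $n\ge3$ and $G\in\{\mathcal T,\mathcal A\}$. The largest VC-dimension of $C_G(V)$, over intersections $V$ of at most $k$ open half-spaces in $\mathbb R^n$, is*
$$\lfloor p/2\rfloor\log k+O_n(\log\log4k).$$

**Proof:** Suppose that $N$ points are shattered, and fix a transformation for each labeling. Move the facets of $V$ slightly inward, so that the labels are unchanged and no transformed sample point lies on the boundary.

For each sample point $x$, the condition $H(x)\in V$ defines a convex polyhedron with at most $k$ facets in the parameter space $\mathbb R^p$. The chosen transformations lie in different cells of the subdivision induced by these polyhedra. Theorem 4 gives $2^N=O_n(N^pk^P)$, which implies the upper bound.

For the lower bound we may assume $k\ge2P$. Let $b$ be the largest integer with $Pb2^b\le k$, so that $b\ge\log k-O_n(\log\log4k)$. Take the vectors of Claim 3. Since $n\ge3$, there are $\pi_j$ such that $\nu_j,\tau_j,\pi_j$ are independent. For positive numbers $\varepsilon,\eta,\delta$, to be chosen in that order, define local coordinates
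$$U_j=\frac{\tau_j\cdot(x-z_j)}\delta,\qquad Y_j=\frac{\eta\,\pi_j\cdot(x-z_j)}\delta,\qquad W_j=\frac{\nu_j\cdot(x-z_j)}{\varepsilon\delta}.$$

For integers $0\le\alpha<2^b$ and $\beta\in[b]$, let $\sigma_{\alpha\beta}=1$ if the $\beta$th binary digit of $\alpha$ is one, and $\sigma_{\alpha\beta}=-1$ otherwise. Define $V$ by the $Pb2^b$ inequalities
$$W_j-2\alpha U_j+\alpha^2-2\beta Y_j+\beta^2+\tfrac12\sigma_{\alpha\beta}>0.\tag{8}$$
At $(U_j,Y_j,W_j)=(\alpha_0,\beta_0,\alpha_0^2+\beta_0^2)$, with $\alpha_0,\beta_0$ integers in the same ranges, the left side of (8) equals
$$(\alpha-\alpha_0)^2+(\beta-\beta_0)^2+\tfrac12\sigma_{\alpha\beta}.$$
This has absolute value at least $1/2$. It is positive for all $(\alpha,\beta)$ exactly when $\sigma_{\alpha_0\beta_0}=1$.

Using the second part of Claim 3, choose $\varepsilon$ so small that
$$(\nu_j-2\varepsilon\alpha\tau_j-2\varepsilon\eta\beta\pi_j)\cdot(z_i-z_j)>0\tag{9}$$
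for all $i\ne j$, all $\alpha,\beta$, and all $\eta\in[0,1]$.

A labeling of $[P]\times[b]$ is encoded by the binary digits of integers $\alpha_1,\dots,\alpha_P$. For each labeling choose $\xi\in\mathfrak g$ with
$$\tau_j\cdot\xi(z_j)=\alpha_j,\qquad\nu_j\cdot\xi(z_j)=\varepsilon\alpha_j^2\qquad(j\in[P]).$$
Then choose $\eta\le1$ so that $2b\eta\,|\pi_j\cdot\xi(z_j)|<1/4$ for all $j$ and all of these finitely many fields.

Let $x_{j\beta}=z_j+\delta y_{j\beta}$ have $j$th local coordinates $(0,\beta,\beta^2)$, with $y_{j\beta}$ independent of $\delta$. As $\delta\to0$, the $j$th local coordinates of $\exp(\delta\xi)(x_{j\beta})$ tend to
$$\bigl(\alpha_j,\ \ \beta+\eta\,\pi_j\cdot\xi(z_j),\ \ \alpha_j^2+\beta^2\bigr).$$
The error in the middle coordinate changes each left side in (8) by less than $1/4$. For small $\delta$, the inequalities with index $j$ therefore all hold exactly when $\sigma_{\alpha_j\beta}=1$.

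The transformed point tends to $z_j$. By (9), the left sides of the inequalities with any other index tend to $+\infty$. Thus, for small $\delta$, the $Pb$ points $x_{j\beta}$ are shattered. $\square$

## 5. The implications for localization

For small $\epsilon$ and $\delta$, the distribution-free PAC sample complexity of a class of VC-dimension $D\ge2$ is $\Theta((D+\log(1/\delta))/\epsilon)$, when arbitrary hypotheses are allowed (Ehrenfeucht et al., 1989; Hanneke, 2016). By Theorem 3, whenever $D_G\ge2$, the number of examples needed to learn an image of a known object of degree $(k,m)$ is in the worst case
$$\Theta\!\left(\frac{d_G\log2km+\log(1/\delta)}\epsilon\right).$$
If the learner must return an actual image of the object, the lower bound remains valid, and the upper bound grows by at most a factor $O(\log(1/\epsilon))$ (Blumer et al., 1989).

Theorem 3 confirms the logarithmic growth conjectured by Ben-David and Lindenbaum, read as a statement about the worst object of each degree. It also shows that counting sign patterns loses only a bounded number of points per parameter, even though all the concepts are copies of one set.

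Two questions remain. We do not know the best constants in the error term of (7). For convex polyhedra, we do not know the second-order term in Theorem 5, or the leading coefficient for Euclidean transformations in general dimension, where the parameter space is curved and Theorem 4 does not apply to it directly.

## Notes

1. Boolean combinations may use complements. In our lower bounds no transformed sample point is a zero of a defining polynomial, so conventions about boundaries play no role. Allowing only unions and intersections costs at most a factor of two in $k$, since one can use both $f$ and $-f$. This leaves (7) valid when $m\ge2$ or $k\ge2n$.
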